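# On the Complexity of Learning with a Small Number of High Precision Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed architecture can be loaded with $N$ tasks by table lookup if each node may output about $\log N$ bits. It is shown that little less will do, even when one-bit $\mathcal{AC}_1^0$ nodes are known to suffice. For a 5 node network whose last node tests equality, loading with $(1-\varepsilon)\log N$ bits per node is $\mathcal{NP}$ hard. When no node function is prescribed, there is a fixed architecture for which it is $\mathcal{NP}$ hard to get noticeably more than half of the tasks right with $(\log N)^{1-\varepsilon}$ bits. This rises to $\log N/(\log\log N)^\varepsilon$ bits if 3SAT has no subexponential algorithm. A corresponding result for analog networks follows.

## 1 Introduction

The loading problem of Judd [15] asks for node functions that make a given architecture perform a given set of tasks. Blum and Rivest [7] proved it $\mathcal{NP}$ complete for three threshold nodes. Parberry [19] gave a reduction that works for any Boolean node function set containing $\mathcal{AC}_1^0$, the conjunctions and disjunctions of literals. It needs 4 nodes if one of them may test equality, and 6 otherwise.

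That reduction is indifferent to what the nodes compute, but it relies on each node emitting one bit. Suppose that $N$ tasks can be loaded with one-bit nodes, and that the learner may use arbitrary nodes with $b$-bit outputs. *How large must $b$ be before loading becomes easy?* About $\log N$ bits suffice, since the nodes can then pass along the number of the task. We ask whether an efficient learner can do substantially better than this.

We know of no earlier study of this question, but partial answers follow from hypergraph coloring. Apply Parberry's reduction, with $k$ branches, to a 2-colorable $k$-uniform hypergraph. A $b$-bit loading gives a proper coloring with $2^{kb}$ colors, because a monochromatic edge would look like one of his consistency tasks. Loading is therefore $\mathcal{NP}$ hard for constant $b$ by Dinur, Regev, and Smyth [9], and for some $b=\Omega(\log\log N)$ by Bhangale [6]. Under quasi-polynomial reductions, Huang's improvement [14] of Khot and Saket [17] gives $b=(\log N)^{1/10-o(1)}$.

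We first keep the equality node, and show that for 5 nodes the threshold is $\log N$, with leading constant exactly 1. We then let the learner choose every node, and prove $\mathcal{NP}$ hardness at $(\log N)^{1-\varepsilon}$ bits. In this second result the learner need only beat guessing, and may also add and rewire nodes, provided that no node reads two blocks of the input. The results are in the spirit of those of Pitt and Warmuth [20] on consistent automata, but our networks have constant size and no feedback.

Several of our tools are borrowed. The first proof decodes labels from collisions, as in [9]. The second starts from the linear encoding of label cover of Arora, Babai, Stern, and Sweedyk [1], and from the gap between rank one and high rank used by Khot and Saket [17] (see also [11]). It then follows the recursive composition of [3, 4, 8], keeping every constraint linear, with a polynomial identity similar to the zero test of [5]. It ends with Fourier analysis in the manner of Håstad [13] and Khot and Saket [16]. Linear constraints alone cannot give hardness with *every* task loadable. We therefore use them in pairs, and let one node select the member that holds.

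Section 2 gives the definitions and the upper bound, Section 3 the hardness results, and Section 4 some open problems. Logarithms are to base 2, and instances are assumed to be sufficiently large.

## 2 The Loading Problem with Precision

An *architecture* is a directed acyclic graph whose sources are Boolean *inputs*. Its other vertices are *nodes*, and one sink is the *output node*. A *network* assigns to each node a function of the values that it reads. These functions are arbitrary, except that the output node is Boolean. A node has *precision* $b$ if it takes at most $2^b$ values. A *task* is an input string together with an output bit, and a network *supports* it if it produces that bit on that string. The number of tasks is always denoted by $N$.

Our inputs are divided into *blocks*, each of which encodes an element of a finite set in unary. Any Boolean function of this element is a disjunction of inputs from the block, and also a conjunction of complemented inputs. In a *fixed* architecture only the sizes of the blocks vary.

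> **Loading with Precision $b$**
> INSTANCE: An architecture and $N$ tasks that it supports with node functions from $\mathcal{AC}_1^0$.
> PROBLEM: Find node functions of precision $b(N)$ that support the tasks.

Precision $\lceil\log N\rceil$ can be achieved in polynomial time. Let each non-output node emit the number of the first task on which it reads its present tuple of values. The output node then distinguishes any two tasks that differ on an input connected to it by a path, so it can be a lookup table.

Our reductions start from the following problem.

> **Label Cover**
> INSTANCE: A bipartite graph, a set of labels, and for each edge $(u,v)$ a list of allowed pairs of labels, in which the label of $u$ determines that of $v$.
> QUESTION: What is the largest fraction of edges to which a labeling of the vertices gives allowed pairs?

This fraction is the *value* of the instance. Its *size* $n$ bounds the numbers of vertices, edges, and labels. We use two known results.

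**(L1)** It is $\mathcal{NP}$ hard to distinguish value 1 from value less than $(\log n)^{-5}$ (Dinur and Steurer [10, Corollary 1.4]).

**(L2)** Given $R\ge2$, a 3SAT instance of size $s$ reduces in time $s^{O(\log R)}$ to distinguishing value 1 from value less than $1/R^2$ [2, 3, 21].

## 3 The Main Results

Let $A_5$ be the following architecture with three blocks $X,S,P$.

| Node | Reads |
|---|---|
| $v_1$ | $X$ |
| $v_2$ | $v_1$ and $S$ |
| $v_3$ | $v_2$ and $S$ |
| $v_4$ | $P$ |
| $c$ | $v_3$ and $v_4$ |

The function of the output node $c$ is prescribed: it outputs 1 iff the two values that it reads are equal.

If $A_5$ can support the tasks at all, it can be loaded in polynomial time with precision $\lceil\log N\rceil+1$. Treat $v_1,v_2$ as in Section 2. For each task with output 1, join the tuple read by $v_3$ to the tuple read by $v_4$. Let these two nodes emit the number of their tuple's connected component. In any supporting network their values are constant on components, so no task with output 0 has both of its tuples in one component.

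**Theorem 3.1** *For every $0<\varepsilon<1$ it is $\mathcal{NP}$ hard to distinguish between the following cases for a task set for $A_5$.*

*(yes) It is supported with $v_1,\dots,v_4$ in $\mathcal{AC}_1^0$.*

*(no) It is supported by no choice of $v_1,\dots,v_4$ in which $v_1$ has precision $(1-\varepsilon)\log N$.*

PROOF: Take an instance from (L1) with labels $1,\dots,n$. Let $d=\lceil(6/\varepsilon)\log n\rceil$, and let $p$ be a prime with $n\le p\le2n$. Consider the $p^2$ hash functions
$$H(a)=((\alpha a+\beta)\bmod p)\bmod d,\qquad 0\le\alpha,\beta<p.$$
Let $\mathcal S$ be the family of all label sets $H^{-1}(B)$ with $B\subseteq\{0,\dots,d-1\}$.

Number the allowed pairs of each edge $e$ from 1 to $K_e$. We regard $(e,0),\dots,(e,K_e)$ as a chain with one link for each pair. The tasks will make $v_4$ differ at the two ends, and will close a link whenever $v_1$ confuses suitable sets.

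The first tasks are the *link enforcers*. Take an edge $e$, an endpoint $w$ of $e$, an index $1\le j\le K_e$, and a set $A\in\mathcal S$. Let $a$ be the label that pair $j$ gives to $w$. There is a task with output 1 and
$$X=(w,A),\qquad S=(e,j),\qquad P=\begin{cases}(e,j)&\text{if }a\in A,\\(e,j-1)&\text{if }a\notin A.\end{cases}$$

The others are the *end enforcers*, two for each edge $e$. In both, $X$ and $S$ hold a special blank symbol. One has $P=(e,0)$ and output 1. The other has $P=(e,K_e)$ and output 0.

We have $N\le 8n^42^d+2n\le n^52^d$. Hence the construction takes polynomial time, and $(1-\varepsilon)\log N<d$.

Suppose that a labeling $\ell$ gives each edge $e$ its allowed pair number $j_e$. Write brackets for truth values, taken to be 0 on a blank. On $X=(w,A)$ let $v_1=[\ell(w)\in A]$. On $S=(e,j)$ let
$$v_2=v_1\wedge[j=j_e],\qquad v_3=v_2\vee[j>j_e].$$
On $P=(e,j)$ let $v_4=[j\ge j_e]$. These functions are in $\mathcal{AC}_1^0$. On a link enforcer, $v_3$ and $v_4$ are both 0 if $j<j_e$, both 1 if $j>j_e$, and both $[a\in A]$ if $j=j_e$. The end enforcers are supported because $v_3=0$, $v_4(e,0)=0$, and $v_4(e,K_e)=1$.

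Conversely, suppose that the tasks are supported and $v_1$ takes fewer than $2^d$ values. Say that a label $a$ is *erased* at $w$ if $v_1(w,A)=v_1(w,A')$ for some $A,A'\in\mathcal S$ with $a\in A\setminus A'$. Otherwise it *survives* at $w$.

If pair $j$ of $e$ uses an erased label, then $v_3$ has the same value on the link enforcers for $A$ and $A'$. Hence $v_4(e,j)=v_4(e,j-1)$. The end enforcers give $v_4(e,0)\ne v_4(e,K_e)$, so every edge has an allowed pair of survivors.

Suppose that some vertex $w$ had $3d^2$ survivors. A random $H$ maps them pairwise independently, and takes each value with probability at least $1/(2d)$. By Chebyshev's inequality a given value is missed with probability at most $2/(3d)$, so some $H$ misses none. Any two of its $2^d$ sets $H^{-1}(B)$ differ on a survivor. Thus $v_1$ takes $2^d$ values, a contradiction.

Choosing a random survivor at each vertex therefore satisfies each edge with probability at least $1/(9d^4)>(\log n)^{-5}$. □

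Can the prescribed node be dispensed with? With one-bit nodes, Parberry forces equality by listing its truth table among the tasks. Such tasks do not control a node on the extra values that higher precision allows, so a different argument is needed.

Call a network *$b$-limited* if no node reads inputs from two different blocks, and the precisions of the nodes that read inputs sum to at most $b$. Its size and wiring are otherwise arbitrary, and its other nodes may have infinite precision.

**Theorem 3.2** *For every $0<\varepsilon<1$ there is a fixed architecture with $O(1/\varepsilon)$ nodes, each reading at most one block, for which it is $\mathcal{NP}$ hard to distinguish between the following cases when $b=(\log N)^{1-\varepsilon}$.*

*(yes) The architecture supports all of the tasks with node functions from $\mathcal{AC}_1^0$.*

*(no) No $b$-limited network supports more than a fraction $1/2+2^{-b}$ of the tasks.*

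*For $b=\log N/(\log\log N)^\varepsilon$, there is such an architecture for which the cases cannot be distinguished in polynomial time, unless 3SAT instances of size $s$ can be solved in time $2^{O(s^\gamma)}$ for every $\gamma>0$.*

A constant factor in $b$ is absorbed by changing $\varepsilon$. The theorem therefore also covers precision $b$ at every node of the given architecture.

We need an intermediate problem. Let $\mathbb F$ be a finite field of characteristic 2. A *paired system* has variables that range over vectors over $\mathbb F$, each designated *long* or *short*, and a list of pairs of constraints. A *constraint* is a set of affine equations in the coordinates of $k$ distinct variables, exactly one of which is long. We call $k$ the *arity*. The system has *length* $M$ if each long variable has at most $M$ coordinates and each constraint has at most $M$ equations.

The system is *covered* if some assignment satisfies at least one member of every pair. Its *value* is the largest fraction of all listed constraints that one assignment satisfies.

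**Lemma 3.3** *From a label cover instance of size $n$ and an integer $R$, one can construct in time $(n2^R)^{O(1)}$ a paired system of arity 1 and length $n^{O(1)}$, with coefficients in $\mathbb F_2$. Over any $\mathbb F$, it is covered if the instance has value 1, and has value at most $2^{1-R}$ if the instance has value less than $1/R^2$.*

PROOF: The only variable is a square matrix $Z$, indexed by 0 and the vertex-label pairs $wa$. The *basic equations* are
$$\sum_a Z_{wa,wa}=1,\qquad Z_{wa,wa'}=0\quad(a\ne a')$$
for each vertex $w$, and
$$Z_{va',va'}=\sum_{a:\,(a,a')\text{ allowed}}Z_{ua,ua}$$
for each edge $(u,v)$ and label $a'$.

By Naor and Naor [18], we can list $(n2^R)^{O(1)}$ binary vectors $\xi$ on which every nonzero parity has bias at most $2^{-R}$. Each $\xi$ gives a pair. Its member $\sigma\in\{0,1\}$ consists of the basic equations and $Z\xi=\sigma Ze_0$, where $e_0$ is the unit vector at index 0.

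Given a satisfying labeling, let $x$ be its indicator vector, with $x_0=1$. Then $Z=xx^{\mathsf T}$ satisfies member $\sigma=x\cdot\xi$ of each pair.

Now suppose that the instance has value less than $1/R^2$, and that $Z$ satisfies the basic equations. Apply to every entry an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that fixes 1. This preserves all satisfied equations, so we may assume that $Z$ is binary.

The sets $\{a: Z_{wa,wa}=1\}$ are nonempty and contain an allowed pair for every edge. One of them has more than $R$ elements, since otherwise random choice gives value at least $1/R^2$. It indexes an identity submatrix, so $Z$ has rank greater than $R$. For either $\sigma$, the solutions $\xi$ then form an affine subspace of codimension greater than $R$. Expanding its indicator in parities shows that it contains at most a fraction $2^{-R}+2^{-R}$ of the list. □

We next shorten the long variables, using the line-point test in the form proved by Harsha, Kumar, Saptharishi, and Sudan [12, Theorem 1.5].

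**(T)** There is a constant $\kappa\ge1$ with the following property. Let $D\ge1$, $0<\delta<1$, and $|\mathbb F|>D\delta^{-\kappa}$. Let $f:\mathbb F^m\to\mathbb F$, and assign to every line a polynomial of degree at most $D$. Suppose that a random line's polynomial agrees with $f$ at a random point of the line with probability at least $3\delta$. Then $f$ agrees with some polynomial of total degree at most $D$ on at least a fraction $2\delta$ of $\mathbb F^m$.

**Lemma 3.4** *Let $m,M\ge2$, $h=\lceil M^{1/m}\rceil$, $0<\delta<1$, and $|\mathbb F|\ge mh(2/\delta)^{m+\kappa+4}$. A paired system of arity $k$ and length $M$ can be transformed, in time polynomial in its size and $|\mathbb F|^m$, into one of arity $k+2$ and length $2mh(m+2)$, such that:*

1. *the number of pairs grows by a factor of at most $|\mathbb F|^{3m}$, and the new short variables have at most $m+1$ coordinates;*
2. *a covered system remains covered;*
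3. *value at most $\delta^2$ becomes value at most $(3m+11)\delta$.*

PROOF: Let $\Delta=m(h-1)$. Index the coordinates of each long variable, and the equations of each constraint, by vectors $j\in\{0,\dots,h-1\}^m$, padding with zeros.

Consider a constraint $\theta$ with long variable $z$, and a point $\alpha\in\mathbb F^m$. Multiply equation $j$ by the monomial $\alpha^j$ and sum. This gives one equation
$$a\cdot z=v,\tag{1}$$
where $v$ is an affine function of the short variables of $\theta$. By the Schwartz–Zippel lemma, an assignment that violates $\theta$ satisfies (1) for at most a fraction $\Delta/|\mathbb F|\le\delta^2$ of the $\alpha$.

Put $T=(X_1\cdots X_m)^{h-1}$ and $A=\sum_j a_jT/X^j$. Consider the identity
$$AP=vT+Q_0+\sum_{i=1}^m X_i^hQ_i,\tag{2}$$
with degree bounds $\Delta$ for $P$, $\Delta-1$ for $Q_0$, and $2\Delta$ for the other $Q_i$.

If (1) holds, then (2) can be solved with $P=\sum_jz_jX^j$. Indeed, the coefficient of $T$ in $AP$ is $a\cdot z$, and every other monomial has degree less than $\Delta$ or is divisible by some $X_i^h$. Conversely, if (2) holds, comparing coefficients of $T$ shows that the coefficients of the $X^j$ in $P$ satisfy (1).

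The new system keeps the old short variables and adds the following, where $x$ ranges over points and $\lambda$ over lines of $\mathbb F^m$:

- a short variable for each $(z,x)$, meant to hold $P(x)$;
- a short variable for each $(\theta,\alpha,x)$, meant to hold $Q_0(x),\dots,Q_m(x)$;
- a long variable for each $(\theta,\alpha,\lambda)$, holding the coefficients of $m+2$ polynomials on $\lambda$ with the above degree bounds.

There is a constraint for each $(\theta,\alpha,\lambda,x)$ with $x\in\lambda$. It says that the $m+2$ line polynomials take at $x$ the values held by the two new short variables, and that these values satisfy (2) at $x$. These are $m+3$ affine equations. Two constraints are paired if their $\theta$ are paired and they have the same $\alpha,\lambda,x$. Part 1 is immediate, and the intended values prove part 2.

For part 3, fix an assignment to the new system. For each $(\theta,\alpha)$, the new short variables define $m+2$ functions on $\mathbb F^m$. Let $f$ be one of them, with degree bound $D$. Its *list* consists of the polynomials of degree at most $D$ that agree with $f$ on at least a fraction $\delta$ of the points. Two of these agree with each other on at most a fraction $D/|\mathbb F|$, so by inclusion-exclusion the list has at most $2/\delta$ members.

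Call a point *explained* if $f$ agrees there with a member of its list. The probability that $x$ is unexplained, and yet the line polynomial agrees with $f$ at $x$, is less than $3\delta$. Otherwise, replace $f$ by $X_1^{D+1}$ on the explained points and apply (T). The resulting polynomial agrees with $X_1^{D+1}$ on at most a fraction $(D+1)/|\mathbb F|\le\delta$ of all points. It therefore agrees with $f$ on a set of unexplained points of density at least $\delta$, which contradicts their definition.

Discard the satisfied constraints at which one of the functions is unexplained. They form a fraction at most $3(m+2)\delta$. At each remaining satisfied constraint, some tuple of list members satisfies (2) at $x$. Tuples for which (2) is not an identity account for a fraction at most
$$(2/\delta)^{m+2}\cdot 3mh/|\mathbb F|\le\delta.$$
In all other cases, the coefficients of a member of the list for $P$ satisfy (1).

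That list depends only on $z$, and not on $\theta$ or $\alpha$. Taking the $i$th member for every $z$ (or zero if there is none) gives at most $2/\delta$ assignments to the old system. Each satisfies (1) for at most a fraction $2\delta^2$ of the $(\theta,\alpha)$. The new value is thus at most $3(m+2)\delta+\delta+4\delta$. □

It remains to turn a paired system into tasks.

**Lemma 3.5** *For each $k$ there is a fixed architecture with $8k+14$ nodes and the following property. A paired system of arity $k$, with $J$ pairs and variables of at most $w$ bits, can be transformed into $N\le J2^{O(kw)}$ tasks, in time polynomial in its size and $N$. If the system is covered, the tasks are supported with node functions from $\mathcal{AC}_1^0$. If its value is at most $\eta(\eta^2/2k)^k$, where $\eta=2^{-2t-1}$, then no $t$-limited network supports more than a fraction $1/2+2^{-t}$ of them.*

PROOF: Regard each variable as an element of $\mathbb F_2^w$. Let $W$ be the space of affine functions $(\mathbb F_2^w)^k\to\mathbb F_2$. Each constraint requires the members of some subspace of $W$ to vanish.

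To form a task, choose a pair $\rho$ and an output bit $y$. Then do the following independently for each $\sigma\in\{0,1\}$. Let member $\sigma$ of $\rho$ have variables $q_1,\dots,q_k$ and subspace $I$. Choose $h_1,\dots,h_k\in\mathbb F_2^w$, $f\in W$, and $e\in I$, and define
$$g(u)=f(u)+e(u)+y+\sum_{i=1}^k h_i\cdot u_i.\tag{3}$$
*Side* $\sigma$ of the input consists of $k+2$ blocks, which hold
$$(q_1,h_1),\ \dots,\ (q_k,h_k),\ (\rho,f),\ (\rho,g).$$

One further block, the *selector*, holds $\rho$ and a freely chosen padding string. The length of that string is set so that every $\rho$ has the same total number of choices. Different choices give different tasks, so a uniformly random task is obtained by making each choice uniformly.

Each of the $2k+5$ blocks is read by its own node. On each side, $3(k+1)$ two-input nodes are wired so that they can compute the parity of the $k+2$ readers. Three more are wired to choose between the two parities according to the selector's reader.

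Suppose that an assignment covers the system, and let $u=(u_1,\dots,u_k)$ be its values on $q_1,\dots,q_k$. Let the readers output $h_i\cdot u_i$, $f(u)$, and $g(u)$, and let the selector's reader name a satisfied member of $\rho$. Each of these is a function of its own block, and hence a disjunction. On the selected side $e(u)=0$, so by (3) the parity is $y$.

Now suppose that the value is at most the stated bound. A *box* is a product of sets, one for each block. We claim that every box $B$ satisfies
$$\bigl|\mathbb E[(-1)^y\,\mathbf 1_B]\bigr|\le4\eta.\tag{4}$$

Given $\rho$ and $y$, let $p_\sigma(y)$ be the probability that side $\sigma$ lies in its factors of $B$. The sides are independent given $\rho$ and $y$, the selector is independent of both, and
$$|p_0(0)p_1(0)-p_0(1)p_1(1)|\le\sum_\sigma|p_\sigma(0)-p_\sigma(1)|.$$
It therefore suffices to show that $|D_{\rho\sigma}|$ averages at most $2\eta$ over the constraints, where $D_{\rho\sigma}=(p_\sigma(0)-p_\sigma(1))/2$.

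Fix $\rho$ and $\sigma$. Let $H_i(h_i)$, $\Phi(f)$, and $\Gamma(g)$ be the indicators of the factors on that side. Expand $\Gamma$ in characters of $W$ and substitute (3). Averaging over $y$ leaves only the characters $g\mapsto(-1)^{g(u)}$, which we index by $u$. Averaging over $e$ leaves only those $u$ that satisfy the constraint. Thus
$$D_{\rho\sigma}=\sum_{u\text{ satisfying}}\widehat\Phi(u)\,\widehat\Gamma(u)\prod_{i=1}^k\widehat H_i(u_i).$$
By Parseval's identity and the Cauchy–Schwarz inequality, $\sum_u|\widehat\Phi(u)\widehat\Gamma(u)|\le1$. So $|D_{\rho\sigma}|\le\eta$ unless some satisfying $u$ has $|\widehat H_i(u_i)|\ge\eta$ for every $i$. Call the constraint *heavy* in that case.

The function $H_i$ depends only on $\sigma$, $i$, and $q_i$. For each variable, collect the indices of the Fourier coefficients of magnitude at least $\eta$ over all $2k$ choices of $(\sigma,i)$. There are at most $2k/\eta^2$ of them. Choosing one at random for each variable satisfies every heavy constraint with probability at least $(\eta^2/2k)^k$. Hence at most a fraction $\eta$ of the constraints are heavy, and (4) follows.

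Finally, take a $t$-limited network and prescribe a value for each node that reads inputs. This determines the values of all other nodes. An input produces these values iff each reading node, given its block and the determined values of its predecessors, emits its prescribed value. The set of such inputs is a box. The inputs are thus partitioned into at most $2^t$ boxes, on each of which the output is constant. By (4), the fraction of tasks supported is at most $1/2+2^t\cdot2\eta=1/2+2^{-t}$. □

PROOF OF THEOREM 3.2: Fix $0<\beta<1$, and let $L=\lceil2/\beta\rceil$ and $k=2L+3$. Implied constants may depend on $\beta$. Take a label cover instance of size $n$ and an integer $t\ge\log\log n$. Apply Lemma 3.3 with
$$R=4^{L+1}\cdot6kt+1,$$
and let $M=n^{O(1)}$, $M\ge n$, be a bound on the resulting length.

Apply Lemma 3.4 $L$ times with $m=\lceil(\log M)^{\beta/2}\rceil$. Each application changes a length $M'$ to at most $8m^2(M')^{1/m}$. So the lengths never exceed $M$, and the last is at most $(8m^2)^2M^{1/m^L}\le128m^4$. Apply the lemma once more with $\lceil\log(128m^4)\rceil\le m$ in place of $m$, so that $h=2$. The arity is now $k$, and every variable has $O(m)$ coordinates.

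If the instance has value 1, the final system is covered. If it has value less than $1/R^2$, the first system has value at most $2^{1-R}$. When the current bound is $\nu$, use $\delta=\nu^{1/2}$. Since $\nu^{1/4}\le2^{-6kt}\le1/(3m+11)$, the next bound can be taken to be $\nu^{1/4}$. The final value is at most $2^{-6kt}$, which meets the hypothesis of Lemma 3.5 for large $t$.

A single field with $\log|\mathbb F|=O((\log M)/m+mt)$ serves for all of the applications. Both $w$ and $\log J$ are then $O(\log n+m^2t)$. The running time and the number of tasks are consequently at most
$$2^{O(\log n+t(\log n)^\beta)}.\tag{5}$$
It remains to choose parameters for which $b\le t$.

For the first claim use (L1), with $\beta=\varepsilon/2$ and $t=\lceil(\log n)^{1-\beta}\rceil$. Then (5) is polynomial, $1/R^2>(\log n)^{-5}$, and $(\log N)^{1-\varepsilon}=o(t)$.

For the second use (L2), with $\beta=\varepsilon/3$ and $t=\lceil s^{\gamma/2}\rceil$. Then $\log n=O(\log^2s)$, so $\log N=O(t(\log s)^{2\varepsilon/3})$. Hence $\log N/(\log\log N)^\varepsilon=o(t)$, and a polynomial time distinguisher would solve 3SAT in time $2^{O(s^\gamma)}$. The architecture does not depend on $\gamma$. □

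Inequality (4) also has a consequence for hypergraphs. Let $r=2k+5$, and take the tasks with output 1 as vertices. Make $\{\tau_1,\dots,\tau_r\}$ an edge if taking block $j$ from $\tau_j$, for every $j$, gives the input of a task with output 0. In the yes case the readers' outputs form a proper $2^r$-coloring. In the no case an independent set spans a box containing no task with output 0, so its density is at most $8\eta$. It is thus $\mathcal{NP}$ hard to find an independent set of density $2^{-(\log N)^{1-\varepsilon}}$ in a hypergraph of constant edge size and constant chromatic number. Khot and Saket [16] obtained this density for *almost* 2-colorable 4-uniform hypergraphs, under quasi-polynomial reductions.

We turn last to *analog* networks. Here each node computes $g(w_0+\sum_iw_ix_i)$, for a fixed increasing Lipschitz function $g:\mathbb R\to(0,1)$ with limits 0 and 1. A task is supported *with margin* $\mu$ if the output is on the correct side of $1/2$ by at least $\mu$.

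**Theorem 3.6** *For every such $g$ and every $0<\varepsilon<1$, there is a fixed architecture for which it is $\mathcal{NP}$ hard to distinguish between the following cases, where $b=(\log N)^{1-\varepsilon}$.*

*(yes) Weights of magnitude $O(1)$ support every task with margin $1/4$.*

*(no) If the weights between nodes have magnitude at most $2^b$, then at most a fraction $1/2+2^{-b}$ of the tasks are supported with margin $2^{-b}$, whatever the biases and input weights.*

PROOF: Use Theorem 3.2 with $\varepsilon/2$. In its yes case, each node is a disjunction of inputs or a two-input conjunction or disjunction of literals. Write each as the sign of an affine form with weights in $\{0,\pm1\}$ and magnitude at least $1/2$ on Boolean arguments. Multiply the form by a constant $K$ such that $g(K/4)>7/8$ and $g(-K/4)<1/8$. By induction, every analog value is within $1/8$ of the Boolean one.

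In the no case, the architecture has constant size, so the output is a $2^{O(b)}$-Lipschitz function of the readers' values. Rounding these to $O(b)$ bits changes the output by less than $2^{-b}$. Comparing the result with $1/2$ gives an $O(b)$-limited network that supports every task previously supported with margin $2^{-b}$. Since $b=o((\log N)^{1-\varepsilon/2})$, the claim follows. □

## 4 Conclusion and Open Problems

The hardness of loading small networks is not an artifact of one-bit wires. Even when the simplest gates suffice, an efficient learner may need nodes with almost enough precision to name the individual tasks.

With a prescribed equality node the threshold is sharp. Without one we have not proved hardness at $\Omega(\log N)$ bits, and this is the main open problem. It also remains open whether a single architecture is $\mathcal{NP}$ hard for every $\varepsilon$ in Theorem 3.2, and whether Theorem 3.1 holds with 4 nodes.

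## References

[1] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54(2), 1997.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

[3] S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM*, 45(1), 1998.

[4] S. Arora and M. Sudan. Improved low-degree testing and its applications. *Combinatorica*, 23(3), 2003.

[5] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2), 2008.

[6] A. Bhangale. NP-hardness of coloring 2-colorable hypergraph with poly-logarithmically many colors. In *Proc. ICALP*, 2018.

[7] A. Blum and R. L. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5(1), 1992.

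[8] I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra. PCP characterizations of NP: Toward a polynomially-small error-probability. *Computational Complexity*, 20(3), 2011.

[9] I. Dinur, O. Regev, and C. Smyth. The hardness of 3-uniform hypergraph coloring. *Combinatorica*, 25(5), 2005.

[10] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. STOC*, 2014. arXiv:1305.1979.

[11] V. Guruswami, X. Ren, and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

[12] P. Harsha, M. Kumar, R. Saptharishi, and M. Sudan. An improved line-point low-degree test. arXiv:2311.12752, 2023.

[13] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4), 2001.

[14] S. Huang. $2^{(\log N)^{1/10-o(1)}}$ hardness for hypergraph coloring. arXiv:1504.03923, 2015.

[15] J. S. Judd. *Neural Network Design and the Complexity of Learning*. MIT Press, 1990.

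[16] S. Khot and R. Saket. Hardness of finding independent sets in 2-colorable and almost 2-colorable hypergraphs. In *Proc. SODA*, 2014. arXiv:1308.3247.

[17] S. Khot and R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. In *Proc. FOCS*, 2014.

[18] J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, 22(4), 1993.

[19] I. Parberry. On the complexity of learning with a small number of nodes. In *Proc. International Joint Conference on Neural Networks*, 1992.

[20] L. Pitt and M. K. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *Journal of the ACM*, 40(1), 1993.

[21] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.
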